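\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\epsilon}
\newcommand{\va}{\mathbf{a}}

\begin{document}

\title{Harmonic Lotteries:\\ Screening Disadvantaged Agents without a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A school has $k$ seats for $N$ applicants, whose test scores mix a private skill with a private budget on effort. \citet{BCHJL23} showed that randomized admission helps in this model, and found the optimal rule for one applicant with two skill levels and a known prior. We ask which lottery to run when applicants compete and the prior is unknown. Applicants are i.i.d.\ and their largest attainable score has no atoms; otherwise skill and budget may have any joint distribution. The school values an admitted applicant by any nonnegative, nondecreasing function of skill.

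We show that one rule is nearly the best possible in the worst case: admit the $r$-th highest scorer with probability $\min\{1,k/r\}/L$, where the normalizer $L$ is at most $1+\ln(N/k)$. Symmetric equilibria exist. Each is an $(L+1)$-approximation to the best one-test mechanism designed for the true prior and objective, and an $(L+\ln L+3)$-approximation to the best interactive mechanism. No monotone rank-based rule guarantees better than $L+1-o(1)$ as $N/k\to\infty$. Even a mechanism that knows the prior cannot always beat $L$ for all objectives at once. Equivalently, we obtain an asymptotically tight prior-independent welfare guarantee for rank-based auctions with private budgets.

\section{Introduction}

A selective institution wants skilled applicants but observes only their performance, which also depends on the time and resources they could spend. A modest score may come from a modest applicant, or from an excellent one who had no time to prepare. Admissions, hiring and grant review all face this ambiguity, and lotteries are often proposed as a response.

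\citet{BCHJL23} give the proposal an incentive-based foundation. In their model a score is the product of skill and effort, and effort is costly and capped by a private budget. A small chance of admission is worth the effort only to a skilled applicant, so a lottery can separate types that no cutoff can. They derive the optimal rule for a single applicant with two possible skills. Its parameters depend on the joint distribution of skill and budget.

Two obstacles stand between that result and an admissions policy. Seats are limited, so applicants compete. More seriously, the school is unlikely to know the distribution. What it most needs to know is which scores its talented but disadvantaged applicants can reach, and these are the applicants it has been unable to identify.

This paper asks for a single rule that works for every population. There are $N$ applicants with i.i.d.\ types and $k$ seats. Skill and budget may be correlated arbitrarily, provided that the largest attainable score has no atoms. The school's value is nonnegative and nondecreasing in skill. We compare a fixed rule, in symmetric equilibrium, with the best mechanism of a designer who knows both the distribution and the objective. By this standard, admitting the top $k$ scorers loses an unbounded factor. So does a uniform lottery among any fixed number $K<N$ of top scorers.

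Our answer is the \emph{harmonic lottery}, which admits the $r$-th highest scorer with probability
\begin{equation}\label{eq:harmonic}
h_r=\frac1L\min\Big\{1,\frac kr\Big\},\qquad\text{where}\qquad L=1+\sum_{r=k+1}^N\frac1r\le 1+\ln\frac Nk .
\end{equation}
It is an $(L+1)$-approximation to every mechanism that uses one test, and an $(L+\ln L+3)$-approximation to every mechanism (Theorem~\ref{thm:main}). Among rules that give admission probabilities monotonically by rank, the first ratio is optimal up to an \emph{additive} term that vanishes as $N/k$ grows. No dominant-strategy mechanism guarantees better than $L$. Neither does a designer who knows the prior but must serve all objectives at once (Theorem~\ref{thm:lower}).

The key observation is that the equilibrium of a ranking limits what every other mechanism can do. Suppose that about $r$ applicants score above $q$. All of them can afford $q$, and their effort shows that they find it cheap. A mechanism that offered much more than probability $k/r$ for the score $q$ would be overrun by them. Hence $\min\{1,k/r\}$ is nearly a ceiling on the chances that any mechanism can give at rank $r$. The harmonic lottery is this ceiling, scaled down to fit the seats.

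Two difficulties remain. A competing mechanism can use lotteries to deter some of the $r$ applicants, as in \citet{BCHJL23}. We show that with one test this adds at most $1$ to the ratio. Also, skilled applicants may decline the chances offered to them. We show that this happens only in ranges of scores that contain no less-skilled applicants, and we account for each such range as a whole.

The paper ends with seats of unequal quality. There the same analysis applies to a lottery built from running averages of the qualities. If quality falls off slowly with rank, assigning seats in order of score is already a constant approximation.

\paragraph*{Related Works}
The model of an applicant is from \citet{BCHJL23}. Their objective charges for admitting applicants below a skill threshold, whereas ours is nonnegative and seats are scarce; Section~\ref{s:discussion} discusses the difference. Randomization and unequal costs in strategic classification are studied by \citet{BG20} and \citet{HIV19}. \citet{LGB22} study rank-based admission lotteries with a disadvantaged group. Disadvantage there multiplies skill, so the two act as a single parameter. \citet{GB19} analyze tiered lotteries for research funding, and \citet{LQ26} and \citet{QY26} study randomized allocation under costly misrepresentation with a known prior.

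Our problem is equivalent to welfare maximization in auctions with budgets. The prior-independent theory of that problem concerns a common, public budget; see the survey of \citet{Har26}. The all-pay auction is then optimal for regular distributions \citep{Mas00} and a tight $2$-approximation in general \citep{FH18}. \citet{DHH13} give a prior-free $2$-approximation to an envy-free benchmark, which \citet{Ha26} improves to $e/(e-1)$. For private budgets, \citet{PV14} and \citet{FHL23} design mechanisms that use the prior. Another line of work replaces welfare by liquid welfare \citep{DP14,KST26}. That objective caps an agent's contribution at her budget, and so discounts the applicants who matter here. We know of no earlier tight prior-independent guarantee against the optimal Bayesian welfare with private budgets.

Hedging over lotteries of different sizes is not a new idea. \citet{HR08} run a lottery among the top $2^j$ bidders, for a random $j$, to obtain a logarithmic bound for money burning. \citet{GM06} obtain logarithmic bounds for many objectives at once. Our proofs also use the feasibility inequality of \citet{Bor91} and the envelope argument of \citet{Mye81}. The contribution here is the comparison between an equilibrium with two-dimensional types and arbitrary mechanisms, together with the matching lower bounds.

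\section{Setting and Basic Structures}\label{s:setting}

There are $N$ agents and $k$ seats, with $1\le k<N$. Write $\alpha=k/N$. Each agent privately draws a skill $s>0$ and a budget $b>0$ from a joint distribution $F$, independently of the other agents. Effort $e\in[0,b]$ produces the score $q=se$. An agent's utility is her admission probability minus her effort $q/s$. Her \emph{reach} $m=sb$ is the largest score she can produce. We call $F$ \emph{admissible} if $m$ has no atoms, and consider only admissible distributions. For independent skill and budget, it suffices that one of them has no atoms.

A \emph{mechanism} is any game that admits at most $k$ agents. It may have several rounds, free messages and randomization. An agent's type matters in only two ways: the total score she produces is at most $m$, and each unit costs her $1/s$. In a \emph{test mechanism}, the agents simultaneously choose one score each, and an arbitrary randomized function of the scores selects whom to admit. We always consider a mechanism together with a Bayes--Nash equilibrium, which may be mixed or asymmetric.

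Let $x^*$ be the equilibrium admission probability as a function of type, averaged over the $N$ agents. An \emph{objective} is a nondecreasing function $v\ge0$ of skill, and the mechanism's \emph{value} is $N\,\E[x^*v(s)]$. The main examples are total skill, $v(s)=s$, and the \emph{threshold objectives} $v(s)=\mathbf 1\{s\ge\theta\}$. A mechanism is an \emph{$R$-approximation} to a class of mechanisms if $R$ times its value is at least the value of every member of the class. We write $\E[X;A]$ for $\E[X\mathbf 1_A]$.

\paragraph*{Cutoff Lotteries}
The \emph{cutoff lottery} at $q$ admits as many agents as possible, uniformly at random, from those who score at least $q$. If each opponent enters with probability $u$, an entrant is admitted with probability
\[
\ell(u)=\E\min\Big\{1,\frac{k}{1+\Bin(N-1,u)}\Big\}.
\]
Counting the admitted agents in two ways gives
\[
\beta(u):=\tfrac1N\,\E\min\{k,\Bin(N,u)\}=u\,\ell(u).
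\]
The function $\beta$ is nondecreasing, and $\ell$ decreases continuously from $1$ to $\alpha$. Moreover,
\begin{equation}\label{eq:ell}
\frac{\alpha}{\alpha+u}\le\ell(u)\le\frac\alpha u
\qquad\text{and}\qquad \int_0^1\ell(u)\,du=\alpha L .
\end{equation}
The lower bound follows from $\min\{1,k/(1+B)\}\ge k/(k+B)$ and Jensen's inequality. The integral follows because $1+\Bin(N-1,u)$ is uniform on $\{1,\dots,N\}$ when $u$ is uniform.

\subsection{Constraints on Every Mechanism}

Fix a mechanism and its equilibrium. Let $Y_i^*(q)$ be the supremum of agent $i$'s admission probability over strategies that never produce a total score above $q$. The \emph{opportunity curve} is the nondecreasing function $Y^*=\frac1N\sum_iY_i^*$.

\begin{fact}\label{fact:any}
In every mechanism:
\begin{enumerate}
\item \emph{(imitation)} almost every type has $x^*\le Y^*(m)$, and $x^*\ge Y^*(q)-q/s$ for all $q\le m$;
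\item \emph{(capacity)} $\E[x^*;A]\le\beta(\Pr[A])$ for every event $A$ determined by an agent's type and independent randomness.
\end{enumerate}
\end{fact}
\begin{proof}
The upper bound in (1) is the definition of $Y^*$. For the lower bound, admission probability is at least equilibrium utility, which is at least the utility of any strategy producing at most $q$. For (2), mark each agent for whom an independent copy of $A$ occurs. The number marked is $\Bin(N,\Pr[A])$, and at most $k$ of them are admitted.
\end{proof}

\subsection{Rank Lotteries and Their Equilibria}

\begin{definition}
A \emph{rank lottery} is a nonconstant vector $\va$ with $1\ge a_1\ge\dots\ge a_N\ge0$ and $\sum_ra_r\le k$. It admits the $r$-th highest scorer with probability $a_r$, breaking ties uniformly at random.
\end{definition}

To run it with at most $k$ admissions, lay half-open intervals of lengths $a_r$ end to end. Draw $\xi$ uniformly from $[0,1)$ and admit the ranks whose intervals meet $\xi+\mathbb Z$ \citep{Mad49}.

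An agent is at \emph{quantile} $u$ if each opponent outranks her with probability $u$. She is then admitted with probability $a(u)=\E[a_{1+\Bin(N-1,u)}]$. This function is continuous and strictly decreasing, and
\begin{equation}\label{eq:area}
\int_0^ua(w)\,dw=\frac1N\,\E\sum_{r\le\Bin(N,u)}a_r\le\beta(u).
\end{equation}

In a symmetric equilibrium, let $Q$ be an agent's score, taken jointly with her type. Let $u(q)=\Pr[Q>q]$, let $y(q)$ be the probability of admission at score $q$, and let $x=y(Q)$.

\begin{proposition}\label{prop:eq}
For every admissible $F$, every rank lottery has a symmetric equilibrium, possibly mixed. In each symmetric equilibrium $Q$ has no atoms.
\end{proposition}

The proof is in Appendix~\ref{a:existence}. It follows that $y(q)=a(u(q))$ is continuous and that $U=u(Q)$ is uniform on $[0,1]$. The events $\{Q>q\}$ and $\{U<u(q)\}$ agree almost surely. Since scoring zero is free,
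\begin{equation}\label{eq:ir}
Q/s\le x=a(U)\qquad\text{almost surely.}
\end{equation}

\section{The Harmonic Lottery for Arbitrary Skills and Budgets}\label{s:main}

The harmonic lottery \eqref{eq:harmonic} is a rank lottery, and its admission probability at quantile $u$ is $h(u)=\ell(u)/L$.

\begin{theorem}[Main Result]\label{thm:main}
Let $F$ be admissible and fix any symmetric equilibrium of the harmonic lottery. Consider any other mechanism. Put $R=L+1$ if it is a test mechanism, and $R=L+\ln L+3$ otherwise. Then:
\begin{enumerate}
\item $Y^*(q)\le R\,y(q)$ for every score $q$;
\item $\E[x^*v(s)]\le R\,\E[x\,v(s)]$ for every nonnegative, nondecreasing $v$.
\end{enumerate}
\end{theorem}

The next theorem shows that little can be improved. Throughout it, approximation is to the class of test mechanisms.

\begin{theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item Suppose a fixed rank lottery has, for every admissible $F$, a symmetric equilibrium that is an $R$-approximation for total skill. Then $R\ge L$, and $R\ge L+1-O(\ln L/L)$ as $L\to\infty$.
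\item Suppose a fixed mechanism has one strategy profile that, for every admissible $F$, is an equilibrium and an $R$-approximation for total skill. Then $R\ge L$. This covers dominant-strategy mechanisms.
\item Suppose that for every admissible $F$ some mechanism, which may depend on $F$, is an $R$-approximation for all threshold objectives at once. Then $R\ge L$. If this is required only when skill and budget are independent, then $R\ge L-\ln L-1$.
\end{enumerate}
\end{theorem}

The proofs also determine the guarantee of every other rank lottery up to a factor of two.

\begin{theorem}[All Rank Lotteries]\label{thm:all}
Let $\rho(\va)=\sup_{0<u<1}\ell(u)/a(u)$. The worst-case approximation ratio of $\va$, over admissible distributions, symmetric equilibria and objectives, lies between $\rho(\va)$ and $2\rho(\va)$. This holds both against test mechanisms and against all mechanisms.
\end{theorem}

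\subsection{Discussion of Theorem~\ref{thm:main}}\label{s:discussion}

Part (1) of Theorem~\ref{thm:main} is a guarantee to individuals. An applicant with reach $m$ can obtain a $1/R$ share of the best chance that any mechanism could have offered her, including one designed for applicants like her. The school does not need to know who is disadvantaged.

Theorem~\ref{thm:all} allows other policies to be compared. Any rule with $a_N=0$ has $\rho=\infty$, which proves the claims about top scorers in the introduction. A school can also adopt the lottery in part. The rule $a_r=(1-\lambda)\mathbf 1\{r\le k\}+\lambda h_r$ admits each top scorer with probability at least $1-\lambda$ and is a $2L/\lambda$-approximation. The harmonic shape is essentially forced: a rank lottery with ratio at most $L+1$ must have $a(u)\ge\frac{L}{L+1}h(u)$ at every quantile.

Multiplying an agent's utility by $s$ turns her into a bidder with value $s$, payment $q$ and private budget $m$. Total skill becomes welfare. So for i.i.d.\ bidders with atomless budgets, the all-pay auction with harmonic weights is an $(L+\ln L+3)$-approximation to the welfare of every mechanism with nonnegative payments. With a public budget the corresponding ratio is at most $2$ \citep{FH18}. Theorem~\ref{thm:lower} shows that private budgets force a logarithm on both rank-based and dominant-strategy auctions.

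The objective $s-\tau$ of \citet{BCHJL23} can be negative. When all seats must be filled it orders mechanisms exactly as total skill does, but approximation ratios do not survive the shift. Indeed no rank lottery has a multiplicative guarantee for it, since every applicant might have $s<\tau$. Our results do cover $\max\{s-\tau,0\}$ and the number of admitted applicants with $s\ge\tau$. We make no claim about asymmetric equilibria of the lottery.

\subsection{The Proof of Theorem~\ref{thm:main}}\label{s:upper}

Fix a symmetric equilibrium of a rank lottery $\va$, and fix a competing mechanism. We attach to each type both its score $Q$ in the lottery and its admission probability $x^*$ in the competitor. We prove the two conclusions of Theorem~\ref{thm:main} in three cases:
\begin{itemize}
\item[(A)] $\va$ is harmonic, the competitor is a test mechanism, and $R=L+1$;
\item[(B)] $\va$ is harmonic, the competitor is arbitrary, and $R=L+\ln L+3$;
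\item[(C)] $\rho(\va)<\infty$, the competitor is arbitrary, and $R=2\rho(\va)$.
\end{itemize}
Case (C) gives the upper bound of Theorem~\ref{thm:all}. Define
\[
C(u,X)=\begin{cases}uX-\beta(u)/L&\text{in case (A)},\\[2pt]
\int_0^u\max\{X-a(w),0\}\,dw&\text{in cases (B) and (C)}.\end{cases}
\]
This is nondecreasing in $X$, and $C(0,X)=0$. The first lemma says that a competitor who offers probability $X$ at the score of quantile $u$ must spend capacity $C(u,X)$ on the agents above that score.

\begin{lemma}[Crowding]\label{lem:crowd}
For every $q\ge0$, we have $\E[x^*;Q>q]\ge C(u(q),Y^*(q))$.
\end{lemma}
\begin{proof}
Write $u=u(q)$. An agent with $Q>q$ has $m>q$, and $q/s\le a(U)$ by \eqref{eq:ir}. By imitation, $x^*\ge\max\{Y^*(q)-a(U),0\}$. Integrating over $U<u$ proves cases (B) and (C).

Consider case (A). For $q=0$, imitation gives $x^*\ge Y^*(0)$, which suffices. So let $q>0$ and put $D=\beta(u)/L$. We first show that few agents above $q$ have low skill:
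\begin{equation}\label{eq:fewlow}
\Pr[Q>q,\ s\le p]\le pD/q\qquad\text{for all }p>0.
\end{equation}
Such an agent has $U\le u$ and $h(U)\ge q/p$. The quantiles with these two properties, if there are any, form an interval $[0,w]$. Then $wq/p\le wh(w)=\beta(w)/L\le D$, which proves \eqref{eq:fewlow}.

In the test mechanism, agent $i$ is admitted with some probability $y_i^*(q')$ when she scores $q'$. Let $Y=Y_i^*(q)=\sup_{q'\le q}y_i^*(q')$, and for $s\ge0$ let
\[
G(s)=\sup_{0\le q'\le q}\big(s\,y_i^*(q')-q'\big).
\]
The function $G$ is convex, has slopes in $[0,Y]$, and satisfies $G(0)=0$ and $G(s)\ge sY-q$. Let $\Delta(s)=Y-G'_-(s)$, where $G'_-$ is the left derivative. Then $\Delta$ is nonnegative and nonincreasing, and $\int_0^\infty\Delta\le q$.

Let $\hat q$ be a best response of a type with $m\ge q$. If $\hat q\le q$, it attains the supremum defining $G(s)$, so $y_i^*(\hat q)$ is a subgradient of $G$ at $s$. If $\hat q>q$, it is preferred to every cheaper score, so $y_i^*(\hat q)\ge Y$. Either way, this type is admitted with probability at least $Y-\Delta(s)$.

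For $z>0$, let $p_z$ be the length of the interval $\{s>0:\Delta(s)>z\}$. By \eqref{eq:fewlow},
\[
\E[\Delta(s);Q>q]\le\int_0^\infty\Pr[Q>q,\ s\le p_z]\,dz\le\frac Dq\int_0^\infty p_z\,dz=\frac Dq\int_0^\infty\Delta\le D.
\]
So agent $i$'s admission probability integrates to at least $uY_i^*(q)-D$ over $\{Q>q\}$. Averaging over $i$ completes the proof.
\end{proof}

\begin{lemma}[Ceiling]\label{lem:ceiling}
Let $0\le u_1\le u_2\le1$ with $u_2>0$, and let $X\ge0$. If
\[
(u_2-u_1)X+C(u_1,X)\le\beta(u_2),
\]
then $X\le R\,a(u_2)$.
\end{lemma}
\begin{proof}
In case (A), $u_2X\le\beta(u_2)+\beta(u_1)/L\le(1+1/L)\beta(u_2)=(L+1)u_2h(u_2)$.

In the other cases, the hypothesis implies
\begin{equation}\label{eq:pos}
\int_0^{u_2}\max\{X-a(w),0\}\,dw\le\beta(u_2).
\end{equation}
With \eqref{eq:area} this gives $u_2X\le2\beta(u_2)$. Hence $X\le2\ell(u_2)\le2\rho(\va)a(u_2)$, which is case (C).

In case (B), let $z=X/h(u_2)$; we may assume $z\ge1$. For $w\le u_2$ we have $h(w)\le u_2h(u_2)/w$, because $\beta$ is nondecreasing. Restricting \eqref{eq:pos} to $[u_2/z,u_2]$ gives
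\[
u_2h(u_2)\,(z-1-\ln z)\le\beta(u_2)=L\,u_2h(u_2).
\]
The function $z-1-\ln z$ increases for $z\ge1$. It exceeds $L$ at $z=L+\ln L+3$, since this $z$ is less than $e^2L$. So $z\le L+\ln L+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Suppose $u(q)>0$. Lemma~\ref{lem:crowd} and capacity give $C(u(q),Y^*(q))\le\beta(u(q))$. Apply Lemma~\ref{lem:ceiling} with $u_1=u_2=u(q)$. If instead $u(q)=0$, then $Y^*(q)\le1=\ell(0)\le\rho(\va)a(0)\le R\,y(q)$.
\end{proof}

Part (2) would follow at once if every agent scored her reach. To handle the others, fix $\theta>0$ and call an agent \emph{high} if $s>\theta$. Let
\[
Z=\{q\ge0:\ y(q)-q/\theta\ge y(q')-q'/\theta\ \text{ for all }q'\in[0,q]\}.
\]
This set is closed and contains $0$. Its complement in $[0,\infty)$ is a countable disjoint union of \emph{gaps} $(c,d)$, with $c\in Z$ and $d\in Z\cup\{\infty\}$.

\begin{lemma}[Sorting]\label{lem:sort}
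Almost surely:
\begin{enumerate}
\item an agent whose score lies in a gap $(c,d)$ is high and has $m<d$;
\item a high agent whose score lies in $Z$ has $Q=m$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s\le\theta$, optimality gives $y(Q)-y(q')\ge(Q-q')/s\ge(Q-q')/\theta$ for all $q'\le Q$, so $Q\in Z$. If $s>\theta$, then $(Q,m]$ contains no $z\in Z$. Otherwise $y(z)-y(Q)\ge(z-Q)/\theta>(z-Q)/s$, and moving to $z$ would be profitable. These two observations prove (1).

If a high agent has $Q\in Z$ and $Q<m$, the second observation shows that $Q$ is the left endpoint of a gap. There are countably many such points and $Q$ has no atoms, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
A high agent with $Q\in Z$ has $x^*\le Y^*(m)\le R\,y(m)=Rx$, by part (1) and Lemma~\ref{lem:sort}(2).

Now take a gap $(c,d)$ of positive probability. Let $u_1=u(d)$ and $u_2=u(c)$, with $u(\infty)=0$, and let $X=\E[x^*\mid c<Q<d]$. Capacity for the event $\{Q>c\}$ gives
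\[
(u_2-u_1)X+\E[x^*;Q>d]\le\beta(u_2).
\]
If $d<\infty$, every agent in the gap has $m<d$, so $X\le Y^*(d)$. Lemma~\ref{lem:crowd} then gives $\E[x^*;Q>d]\ge C(u_1,X)$. If $d=\infty$, both sides of this last inequality are zero. So Lemma~\ref{lem:ceiling} gives $X\le R\,a(u_2)$. Every agent in the gap has $x\ge a(u_2)$, and therefore
\[
\E[x^*;c<Q<d]\le R\,\E[x;c<Q<d].
\]

The gaps contain only high agents. Summing over the gaps and adding the high agents in $Z$ yields $\E[x^*;s>\theta]\le R\,\E[x;s>\theta]$. Taking limits in $\theta$ extends this to every upward-closed set of skills. Finally, apply it to the sets $\{s:v(s)>z\}$ and integrate over $z\ge0$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}\label{s:lower}

The instances place rare, very skilled agents at a chosen quantile. In the case $w>0$ of the next lemma there is also a group of rich, unskilled agents. They compete in the rank lottery, but a cutoff lottery deters them.

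\begin{lemma}[Hidden talent]\label{lem:hidden}
Let $\va$ and $R$ be as in Theorem~\ref{thm:lower}(1). Let $z>0$ and $w\ge0$ with $w+z<1$. Suppose that either $w=0$, or $w\le1/2$ and $a(w)>\ell(z)+3\alpha$. Then $R\,a(w+z)\ge\ell(z)$.
\end{lemma}
\begin{proof}
Take $0<\eps<\alpha/3$, and $0<\eta<z$ with $\eta^{-2}\ge2/\eps$. Let $F$ consist of four groups:
\begin{center}
\begin{tabular}{llll}
group & probability & skill & reach uniform on\\ \hline
rich & $w$ & $1/\ell(z)$ & $[1+2\eps,\,1+3\eps]$\\
middle & $z-\eta$ & $2/\eps$ & $[1+\eps,\,1+2\eps]$\\
talented & $\eta$ & $\eta^{-2}$ & $[1,\,1+\eps]$\\
remaining & $1-w-z$ & $2/\eps$ & $[1-\eps,\,1]$
\end{tabular}
\end{center}
Outside the rich group, every feasible score costs at most $\eps$.

In the cutoff lottery at $1$, it is an equilibrium for exactly the middle and talented groups to enter. Entrants receive $\ell(z)\ge\alpha>\eps$, while entering would cost a rich agent $\ell(z)$. The value of this mechanism is at least $N\ell(z)/\eta$.

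Now take any symmetric equilibrium of $\va$. We claim that rich and middle agents have $x\ge y(1+\eps)-2\eps$. For middle agents this follows by imitation. Suppose $w>0$. The non-rich agents have probability at least $1/2$, and each has $x\ge y(1-\eps)-\eps$. Since $\E[x]\le\alpha$, we get $y(1-\eps)\le2\alpha+\eps$. By scoring $1+2\eps$, a rich agent obtains utility at least
\[
a(w)-\ell(z)-2\eps>3\alpha-2\eps>y(1-\eps).
\]
So she scores above $1-\eps$. If she scores below $1+\eps$, raising her score to $1+\eps$ would cost at most $2\eps$. This proves the claim.

Thus $a(U)\ge y(1+\eps)-2\eps$ with probability at least $w+z-\eta$. As $U$ is uniform, $y(1+\eps)\le a(w+z-\eta)+2\eps$. Talented agents receive at most $y(1+\eps)$, and all other skills are at most $2/\eps$. The approximation guarantee therefore implies
\[
\ell(z)\le R\,\big(a(w+z-\eta)+2\eps+2\eta/\eps\big).
\]
Let $\eta\to0$ and then $\eps\to0$.
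\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1) and Theorem~\ref{thm:all}]
Lemma~\ref{lem:hidden} with $w=0$ gives $Ra\ge\ell$ on $(0,1)$, that is, $R\ge\rho(\va)$. With case (C) of Section~\ref{s:upper}, this proves Theorem~\ref{thm:all}. Integrating $Ra\ge\ell$ and using \eqref{eq:ell} and \eqref{eq:area} gives $R\ge L$.

For the sharper bound, let $L$ be large and assume $R\le L+1$. Put
\[
\kappa=\frac{1-1/L}{R},\qquad z_0=2RL\alpha,\qquad z_1=\frac1{6L}.
\]
Since $\ln(1/\alpha)\ge L-1$, we have $\ln(z_1/z_0)\ge L-O(\ln L)>0$. For $z\in[z_0,z_1]$, the bounds \eqref{eq:ell} give
\[
a(\kappa z)\ge\frac{\ell(\kappa z)}R\ge\frac{\alpha}{R\alpha+(1-1/L)z}\ge\frac{\alpha}{(1-\frac1{2L})z}>\frac\alpha z+\frac{\alpha}{2Lz}\ge\ell(z)+3\alpha .
\]
So Lemma~\ref{lem:hidden} applies with $w=\kappa z$, and $R\,a((1+\kappa)z)\ge\ell(z)$. Use this on $[(1+\kappa)z_0,(1+\kappa)z_1]$ and use $Ra\ge\ell$ elsewhere:
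\[
R\alpha\ge R\int_0^1a\ge\int_0^1\ell+\kappa\int_{z_0}^{z_1}\ell-\int_{z_1}^{(1+\kappa)z_1}\ell
\ge\alpha L+\kappa\alpha\ln\frac{z_1}{2z_0}-\kappa\alpha .
\]
The last step uses \eqref{eq:ell} and $\alpha\le z_0$. Since $\kappa\ge(1-1/L)/(L+1)$, we conclude that $R\ge L+1-O(\ln L/L)$.
\end{proof}

For part (3), one distribution must hide talent at every quantile simultaneously.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(3)]
Fix an integer $J\ge2$ and $\eps\in(0,\alpha)$. Let $\sigma_J=1$ and $\sigma_{j-1}=2\sigma_j^2$ for $j=J,\dots,1$. Put $q_j=\eps\sigma_j/\sigma_0$. Each agent has a \emph{class} $j$ and a \emph{level} $i$ in $\{1,\dots,J\}$. Her skill is $\sigma_j$ and her budget is uniform on $[q_i,2q_i]$. Every budget is then at most $\eps$, and her reach lies in $[q_n,q_{n-1}]$, where $n=\min\{i,j\}$.

Class $j<J$ has probability $\eta^{J-j}$. All other agents are \emph{ordinary}: they have class $J$ and a uniformly random level. In the \emph{correlated} instance, classes $j<J$ have level $J$. In the \emph{independent} instance, their level is also uniform. Below, $o(1)$ refers to $\eta\to0$.

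Fix $j<J$. In the cutoff lottery at $q_j$, everyone who can enter does so, because $\eps<\alpha$. The entrants have probability $j/J+o(1)$ and include all of class $j$. Classes of higher skill are negligible compared with class $j$. So an $R$-approximation for the objective $\mathbf 1\{s\ge\sigma_j\}$ must admit class $j$ at an average rate
\begin{equation}\label{eq:pj}
p_j\ge\ell(j/J)/R-o(1).
\end{equation}

Take a mechanism that satisfies \eqref{eq:pj} for all $j<J$, and write $Y_i=Y^*(q_i)$. By imitation, ordinary agents of level $i$ are admitted with probability at least $Y_i-\eps$. With $Y_0\le1$, capacity gives
\begin{equation}\label{eq:sumY}
\frac1J\sum_{i=0}^JY_i\le\alpha':=\alpha+\eps+\frac1J+o(1).
\end{equation}

In the correlated instance $p_j\le Y_{j-1}$. Sum \eqref{eq:pj} over $j<J$ and divide by $J$. Let $\eta\to0$, then $\eps\to0$ and $J\to\infty$. We obtain $\frac1R\int_0^1\ell\le\alpha$, so $R\ge L$.

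In the independent instance $p_j\le\frac1J\sum_{i=1}^JY_{\min\{i,j\}-1}\le Y_{j-1}+\alpha'$. Summing only over $j\le J/L$ and taking the same limits gives $\frac1R\int_0^{1/L}\ell\le\alpha(1+1/L)$. By \eqref{eq:ell}, the integral is at least $\alpha(L-\ln L)$. Hence $R\ge(L-\ln L)/(1+1/L)\ge L-\ln L-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $F_0$ consist of the ordinary agents above, and define $Y_i$ under $F_0$. Then \eqref{eq:sumY} holds. For $j<J$, obtain $F_j$ by mixing in, with probability $\eta$, agents with skill $\eta^{-2}$ and reach uniform on $[q_j,q_{j-1}]$.

The mechanism and the strategies are the same under $F_0$ and $F_j$. An agent's opponents can be coupled to coincide with probability at least $1-N\eta$. So the new agents are admitted with probability at most $Y_{j-1}+N\eta$. The cutoff lottery at $q_j$ admits them with probability $\ell(j/J)-o(1)$. They contribute $1/\eta$ to expected skill and the ordinary agents contribute at most $1$. Letting $\eta\to0$ gives $Y_{j-1}\ge\ell(j/J)/R$. Summing as in the correlated instance gives $R\ge L$.
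\end{proof}

\section{Mechanisms for Seats of Unequal Quality}\label{s:unequal}

A centralized admissions system assigns seats that differ in quality. This section shows that our analysis extends to such systems, and that the supply of seats determines the loss.

\subsection{The Setting with Unequal Seats}

There are $N$ seats, with qualities $1=\omega_1\ge\dots\ge\omega_N\ge0$ and $\omega_N<1$. An agent's allocation is now the expected quality of her seat, counted as zero if she has none. It replaces admission probability in both her utility and the objective.

Let $W_r=\sum_{j\le r}\omega_j$. A rank lottery is now a nonconstant, nonincreasing vector $\va\ge0$ with $\sum_{j\le r}a_j\le W_r$ for every $r$. Such a vector equals $P\omega$ for a doubly substochastic matrix $P$, and $P$ is a mixture of partial assignments \citep[Chapter~2]{MOA11}. Define
\[
S_r=\sum_{j\le r}\frac{W_j}j,\qquad L_\omega=\max_{1\le r\le N}\frac{S_r}{W_r},\qquad h_r=\frac{W_r}{rL_\omega}.
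\]
We call this rank lottery the \emph{averaging lottery}. For $k$ identical seats it is the harmonic lottery.

\subsection{Results with Unequal Seats}

\begin{theorem}\label{thm:unequal}
For every admissible $F$ and every objective, each symmetric equilibrium of the averaging lottery is an $(L_\omega+1)$-approximation to test mechanisms and an $(L_\omega+\ln L_\omega+3)$-approximation to all mechanisms.

Conversely, suppose that for every admissible $F$ some mechanism is an $R$-approximation to test mechanisms for all threshold objectives at once. Then $R\ge\max\{L_\omega/2,\ S_N/W_N\}$.
\end{theorem}
\begin{proof}
A cutoff lottery now gives the best seats to its entrants in random order. Redefine $\alpha=W_N/N$ and $\beta(u)=\frac1N\E[W_{\Bin(N,u)}]$, and let $\ell(u)=\E[W_r/r]$ with $r=1+\Bin(N-1,u)$. Then $\beta=u\ell$ is nondecreasing, $\ell$ decreases from $1$ to $\alpha$, and $h=\ell/L_\omega$. Any $r$ agents receive total quality at most $W_r$, so Fact~\ref{fact:any} and \eqref{eq:area} still hold. The proof of Proposition~\ref{prop:eq} is unchanged. Section~\ref{s:upper} uses nothing else, so cases (A), (B) and (C) hold with $L_\omega$ in place of $L$.

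For the converse, fix $r$ and let $u=r/N$. Use the correlated instance of Section~\ref{s:lower}, with $J$ a multiple of $N$. Capacity for the ordinary agents of level at most $uJ$ gives $\frac1J\sum_{i=0}^{uJ}Y_i\le\beta(u)+\eps+1/J+o(1)$. Sum \eqref{eq:pj} over $j<uJ$ and take limits. With $B=\Bin(N,u)$, this yields
\[
\E[S_B]=N\int_0^u\ell\le RN\beta(u)=R\,\E[W_B].
\]
For $r=N$ we get $R\ge S_N/W_N$. In general, $S$ and $W$ are concave and nondecreasing, with $S_0=W_0=0$. So $\E[W_B]\le W_r$ and $S_B\ge S_r\min\{B,r\}/r$. The lower bound in \eqref{eq:ell}, applied to $r$ identical seats, gives $\E\min\{B,r\}\ge r/2$. Hence $R\ge S_r/(2W_r)$ for every $r$.
\end{proof}

\begin{corollary}\label{cor:graded}
Suppose $W_r\le Kr\omega_r$ for all $r$. Then assigning the seats in order of score is a $2K$-approximation to all mechanisms, for every admissible $F$, symmetric equilibrium and objective.
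\end{corollary}
\begin{proof}
This rule is the rank lottery $\va=\omega$, and the hypothesis gives $\rho(\va)\le K$. Apply case (C).
\end{proof}

For example, qualities $\omega_r=r^{-\gamma}$ with $0<\gamma<1$ satisfy the hypothesis with $K=1/(1-\gamma)$, for any number of applicants. A deep supply of intermediate seats therefore protects disadvantaged talent in the same way as a lottery does.

\appendix
\section{Deferred Proof of Proposition~\ref{prop:eq}}\label{a:existence}

\subsection{Proof that Equilibrium Scores Have No Atoms}

Suppose $\Pr[Q=q]=\delta>0$, and let $w=\Pr[Q>q]$. With uniform tie-breaking, $y(q)$ is the average of $a$ over $[w,w+\delta]$, which is strictly less than $a(w)$. Every higher score is admitted with probability at least $a(w)$. Since $m$ has no atoms, almost every agent who scores $q$ has $m>q$. She gains by scoring slightly more, a contradiction.

\subsection{Proof that a Symmetric Equilibrium Exists}

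We pass to the limit from finite grids and rule out ties in the limit, a method familiar from \citet{Ath01}.

Restrict scores to the grid $\{0,1/n,\dots,n\}$. If opponents' scores have distribution $\mu$, the admission probability at each grid score is continuous in $\mu$. Let $B_\mu(t)$ be the nonempty set of best feasible grid scores for type $t$. By the fractional form of Hall's theorem, $\nu$ is the score distribution of some mixed best response exactly when
\[
\nu(A)\le\Pr[B_\mu(t)\cap A\neq\emptyset]\qquad\text{for every set $A$ of grid scores.}
\]
By Fatou's lemma, the right side is upper semicontinuous in $\mu$. So the correspondence $\mu\mapsto\{\nu\}$ has a closed graph and nonempty convex values. Kakutani's theorem gives a symmetric equilibrium on the grid, with score $Q_n$ and admission curve $y_n$.

Since $Q_n\le m$, the laws of $(s,m,Q_n)$ are tight. Pass to a subsequence that converges in distribution to some $(s,m,Q)$. The limit has the correct type distribution and satisfies $Q\le m$.

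We claim that $Q$ has no atoms. Suppose it has an atom of mass $2\delta$ at $q$. Fix $\eps>0$ and let $I=(q-\eps,q+\eps)$. For large $n$ we have $\Pr[Q_n\in I]\ge\delta$, and there is a grid point $q'\in(q+\eps,q+2\eps)$. After tie-breaking, the agents in $I$ occupy an interval of quantiles $[w,w']$ of length at least $\delta$, and $y_n(q')\ge a(w)$. Hence
\[
\E[y_n(q')-y_n(Q_n);\,Q_n\in I]\ge\min_{0\le w\le1-\delta}\int_w^{w+\delta}\big(a(w)-a(z)\big)\,dz>0,
\]
and this bound does not depend on $\eps$ or $n$. On the other hand, an agent in $I$ who can afford $q'$ has $y_n(q')-y_n(Q_n)\le3\eps/s$. One who cannot afford it has $|m-q|<2\eps$. So the left side is at most $\E\min\{1,3\eps/s\}+\Pr[|m-q|<2\eps]$. This tends to zero with $\eps$, a contradiction.

The distribution functions of $Q_n$ therefore converge uniformly to that of $Q$. So $y_n$ converges, uniformly on the grids, to the continuous function $y(q)=a(\Pr[Q>q])$. By Skorokhod's representation theorem, we may take copies with $(s_n,m_n,Q_n)\to(s,m,Q)$ almost surely. Any $q<m$ is a limit of grid points that are eventually at most $m_n$. Optimality on the grids then gives $y(Q)-Q/s\ge y(q)-q/s$. By continuity this also holds for $q=m$. The conditional law of $Q$ given the type is thus a symmetric equilibrium. \qed

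\end{document}
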